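# The Price of Thresholding the Sample Covariance in High-Dimensional Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The Elem-OLS estimator of Yang, Lozano and Ravikumar uses only the marginal correlations and a thresholded sample covariance matrix. Unlike the LASSO, it has an error bound that grows with the signal. We ask whether any estimator with the same input can avoid this. Suppose the design is standard Gaussian and about $d$ of the $p$ entries in each row survive thresholding. For $k$-sparse signals of norm at most $R$, and for $d$ up to a constant fraction of the sample size $n$, we show under mild growth conditions that the minimax error has order
$$\sqrt{k\log p}\left(\frac{\sigma}{\sqrt n}+\frac{R}{\sqrt{n+d\log(p/d)}}\right).$$
Every surviving off-diagonal entry is a false positive, yet these entries act as additional samples. We also locate the sharp threshold at which the dependence on $R$ disappears. Except at very small sparsity, it is reached when a fraction $1-(1-n/p)^2$ of the entries survives.

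## 1. Introduction

We study linear regression with more variables $p$ than observations $n$ and a $k$-sparse parameter $\theta^*$. The LASSO and the Dantzig selector have $\ell_2$ error $O(\sigma\sqrt{k\log p/n})$, however large $\theta^*$ is (Candès & Tao, 2007; Negahban et al., 2012). Yang et al. (2014) proposed a closed-form alternative, Elem-OLS. It thresholds the sample covariance, applies the inverse of the result to $X^\top y/n$, and thresholds again. Their bound has $\sigma+\|\theta^*\|_1$ in place of $\sigma$.

The extra term could come from insisting on a closed form, or from discarding the small entries of the sample covariance. This suggests the following question:

> "With unlimited computation, how well can $\theta^*$ be estimated from the input of Elem-OLS, and how does the answer depend on the threshold?"

The closest earlier result is due to Li, Cai & Li (2022). They found the minimax rate when $X^\top y/n$ is accompanied by a covariance matrix from an *independent* sample. A term of order $\|\theta^*\|_2\sqrt{k\log p/n}$ then remains even if that sample is infinite. A thresholded in-sample matrix is different: it gives exact values of data-selected functions of the design that generated $y$.

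A second line of work concerns the matrix itself. The surviving entries form a random geometric graph. Approximate recovery of the latent inner products of such graphs is known to begin near $d\log(p/d)\approx n$, up to logarithmic factors (Li & Schramm, 2023; Mao & Zhang, 2024). The whole gain in our rate is logarithmic, so we need estimates that lose no such factors. Exact completion is a question of rigidity (Singer & Cucuringu, 2010). High-dimensional rigidity has been studied for independent edges by Peled & Peleg (2024) and Krivelevich et al. (2026). Liu et al. (2024) complete Gaussian Gram matrices of logarithmic rank from their positive entries.

We find three regimes. For large thresholds, the bound of Yang et al. is optimal among all functions of their input. For smaller thresholds, the spurious entries give a better rate than knowledge of the population covariance would. Beyond a sharp critical threshold, the LASSO rate becomes attainable.

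## 2. Setup

The model is
$$y=X\theta^*+w,\qquad w\sim N(0,\sigma^2I_n),$$
with $w$ independent of $X$. We write $x_1,\dots,x_p\in\mathbb R^n$ for the *columns* of $X$, and assume throughout:

**(C1)** The entries of $X$ are independent $N(0,1)$.

**(C2)** $n\to\infty$, $p>n$, and $\log p=n^{o(1)}$.

All statements are for sufficiently large $n$, and "whp" means with probability $1-o(1)$. Unsubscripted norms are Euclidean or spectral.

### 2.1. The Thresholded Summary

Let $\widehat\Sigma=X^\top X/n$ and $z=X^\top y/n$. For $\nu>0$, the operator $T_\nu$ adds $\nu$ to the diagonal of a matrix and applies $S_\nu(u)=\operatorname{sign}(u)(|u|-\nu)_+$ to the other entries. Elem-OLS is $S_\lambda([T_\nu(\widehat\Sigma)]^{-1}z)$.

We call $(T_\nu(\widehat\Sigma),z)$ the *summary*. It determines the summary at every larger $\nu$. Put
$$t=\sqrt n\,\nu,\qquad q=q(t)=\mathbb P(|N(0,1)|>t),\qquad d=pq,\qquad n_\nu=n+d\log(1/q).$$
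Thus $q$ approximates the fraction of surviving entries, and $d$ their number per row.

### 2.2. Minimax Error

Let $\mathfrak R(R)$ be the infimum of those $r$ for which some function $\widehat\theta$ of the summary satisfies
$$\mathbb P(\|\widehat\theta-\theta^*\|>r)\le 1/2\quad\text{for all $k$-sparse $\theta^*$ with }\|\theta^*\|\le R.$$

### 2.3. Outline

Section 3 gives the minimax rate, and Section 4 the critical threshold. Proofs are in the appendix.

## 3. The Minimax Rate

**Theorem 1.** *For each $\gamma\in(0,1)$ there are constants $c_0,k_0>0$ with the following property. If $d\le\min\{c_0n,\,p^{1-\gamma}\}$, $k_0\le k\le n^{1/3}$ and $0\le\sigma\le R$, then*
$$\mathfrak R(R)\asymp\sqrt{k\log p}\left(\frac{\sigma}{\sqrt n}+\frac{R}{\sqrt{n_\nu}}\right),$$
*with constants depending only on $\gamma$. The lower bound also holds over the smaller class $\|\theta^*\|_1\le R$.*

The lower bound puts large coefficients on a few columns. The summary leaves each of these columns undetermined in most directions, and their sum acts as noise that hides the smaller coefficients.

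### 3.1. Optimality of Elem-OLS

Yang et al. take $\nu=8\sqrt{10\tau\log p/n}$ with $\tau>2$. Then $d\le1$ and $n_\nu\asymp n$, which gives the following.

**Corollary 1.** *With this $\nu$, and $k,\sigma,R$ as in Theorem 1, every function of the summary has worst-case error $\Omega((\sigma+R)\sqrt{k\log p/n})$ over $k$-sparse vectors with $\|\theta^*\|_1\le R$.*

This matches their Corollary 2. The extra term is therefore forced by their input, whether or not the estimator has a closed form.

### 3.2. Using the Spurious Entries

When $d\log(1/q)\le n$, the marginal estimator $\theta^0=S_{\lambda_0}(z)$, with $\lambda_0=CR\sqrt{\log p/n}$, attains the rate. Otherwise we first estimate the discarded entries of the *sample* covariance.

Let $f$ be the odd function that equals $0$ on $[0,t+1/t]$, equals $1$ on $[t+2/t,\infty)$, and is linear in between. Set $a=\mathbb Ef'(N(0,1))$ and $u_j=x_j/\|x_j\|$. The column norms are observed and close to $\sqrt n$, so whp the summary determines every $f(\langle u_i,x_j\rangle)$.

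Split the variables into five groups of size at least $m=\lfloor p/5\rfloor$. For each ordered pair of groups, possibly equal, choose $m$-subsets $J_1,J_2,J_3$ of three other groups and proceed as follows.

1. Let $U$ have columns $(u_j)_{j\in J_1}$, and put $F(x)=f(U^\top x)\in\mathbb R^m$.
2. Choose a rank-$n$ orthogonal projection $\Pi$ minimizing
$$\sup_{\|v\|\le1,\ \Pi v=0}\ \sum_{j\in J_2}|\langle v,F(x_j)\rangle|.$$
3. Put $\kappa(x,x')=\operatorname{clip}\big(\frac{n}{ma^2}F(x)^\top\Pi F(x')\big)$, where clip truncates to $[-\sqrt n\log p,\sqrt n\log p]$.
4. For $i$ in the first group and $l\ne i$ in the second, set
$$\widetilde\Sigma_{il}=\frac{\|x_i\|}{nma}\sum_{j\in J_3}f(\langle u_i,x_j\rangle)\,\kappa(x_j,x_l),\qquad \widetilde\Sigma_{ii}=\widehat\Sigma_{ii}.$$

Step 2 uses a weaker norm than the spectral norm to avoid logarithmic losses, an idea from work on sparse networks (Guédon & Vershynin, 2016). Step 4 turns a mean-square guarantee into one that holds at every coordinate.

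**Proposition 1.** *Suppose $n/\log(1/q)\le d\le\min\{n,p^{1-\gamma}\}$. For each fixed $n^{1/3}$-sparse $\theta$, with probability at least $0.9$,*
$$\|(\widetilde\Sigma-\widehat\Sigma)\theta\|_\infty\le C\|\theta\|\sqrt{\frac{\log p}{n_\nu}},\qquad \max_{i,l}|(\widetilde\Sigma-I)_{il}|\le n^{-1/2+o(1)}.$$

The final estimator is a thresholded one-step correction:
$$\widehat\theta=S_\lambda\big(\theta^0+z-\widetilde\Sigma\theta^0\big),\qquad \lambda=C\sqrt{\log p}\,\big(\sigma/\sqrt n+R/\sqrt{n_\nu}\big).\tag{1}$$

## 4. The Threshold for the LASSO Rate

Let $q_*=1-(1-n/p)^2$.

**Theorem 2.** *Fix $\epsilon\in(0,1)$, and let $\sigma\ge0$.*

*(a) If $q\ge(1+\epsilon)q_*$ and $n\ge Ck\log p$, then $\mathfrak R(\infty)\le C\sigma\sqrt{k\log p/n}$.*

*(b) If $q\le(1-\epsilon)q_*$, $k\ge2$ and $q^k\le p^{-1-\epsilon}$, then $\mathfrak R(R)\ge c'R$ for every $R$. In particular $\mathfrak R(\infty)=\infty$, even without noise.*

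*(c) If $q\le(1-\epsilon)q_*$ and $q^k\ge p^{-1+\epsilon}$, then $\mathfrak R(\infty)\le C'\sigma$.*

*Here $C$ is universal. The positive numbers $c',C'$ may depend on $n,p,k,\nu$, but not on $\sigma$ or $R$.*

Part (c) explains why Theorem 1 needs a lower bound on $k$. For very sparse signals, some rows of $\widehat\Sigma$ survive on the entire support.

When $p/n\to\infty$, the critical degree is $d\sim2n$, or equivalently
$$n\nu^2=2\log(p/n)-\log\log(p/n)-\log(4\pi)+o(1).$$
At the dimensions $n=1000$, $p=2000$ simulated by Yang et al., the formula for $q_*$ gives $3/4$.

We do not determine the order of the coefficient of $R$ between the range of Theorem 1 and $q_*$. Our results concern the identity covariance, and we make no claim about the running time of the estimators.

# Appendix

## A. Proof of the Upper Bound in Theorem 1

If $\|\bar\theta-\theta^*\|_\infty\le\lambda$, then $S_\lambda(\bar\theta)-\theta^*$ is $k$-sparse with entries at most $2\lambda$ in magnitude. Since $\sigma\le R$, Bernstein's inequality gives $\|z-\theta^*\|_\infty\le\lambda_0$ whp. This settles the case $d\log(1/q)\le n$.

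In the other case, let $\bar\theta$ be the argument of $S_\lambda$ in (1). Then
$$\bar\theta-\theta^*=(I-\widetilde\Sigma)(\theta^0-\theta^*)+(\widehat\Sigma-\widetilde\Sigma)\theta^*+X^\top w/n.$$
By Proposition 1, the first term has sup norm at most $2k\lambda_0n^{-1/2+o(1)}$. This is $o(\lambda)$, because $n_\nu=n^{1+o(1)}$. The proposition bounds the second term by $\lambda/3$, and the third is at most $\lambda/3$ whp. Hence $\|\widehat\theta-\theta^*\|\le2\sqrt k\lambda$ with probability $0.9-o(1)$. ∎

## B. Useful Lemmas

Write $\xi_{ij}=\langle x_i,x_j\rangle/\sqrt n$. In the remaining proofs $q\ge1/p$, so $t\le\sqrt{2\log p}$. The Mills ratio bound gives
$$|(\log q)'(t)|\le1+t.\tag{2}$$
Call $x\in\mathbb R^n$ *typical* if $|\|x\|^2-n|\le n^{2/3}$. All columns are typical except with probability smaller than any power of $1/p$. Given a typical $x_i$, the $\xi_{ij}$ with $j\ne i$ are independent $N(0,1+O(n^{-1/3}))$. Thus $|\xi_{ij}|>t'$ has conditional probability $(1+o(1))q(t')$ for $0\le t'\le t+2$.

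We use the following standard facts (Vershynin, 2018; Ledoux, 2001; Aida & Stroock, 1994).

- **(F1)** The singular values of an $n\times b$ standard Gaussian matrix, $b\le n$, lie within $\sqrt b+r$ of $\sqrt n$ with probability at least $1-2e^{-r^2/2}$.
- **(F2)** For i.i.d. vectors $Z_1,\dots,Z_m$, symmetrization and contraction give
$$\mathbb E\sup_{\|v\|\le1}\Big|\sum_j\big(|\langle v,Z_j\rangle|-\mathbb E|\langle v,Z_j\rangle|\big)\Big|\le4\sqrt{m\,\mathbb E\|Z_1\|^2}.$$
- **(F3)** For Lipschitz $H$ on the unit sphere of $\mathbb R^n$ and $r\ge2$, we have $\|H-\mathbb EH\|_{L^r}\le C\sqrt{r/n}\,\|\nabla H\|_{L^r}$.
- **(F4)** For standard Gaussian $X$, we have $\mathbb P(X\in\mathcal A)\,\mathbb P(\operatorname{dist}(X,\mathcal A)\ge r)\le e^{-r^2/4}$.

Let $\mathsf h$ denote differential entropy. The Fisher information of a density $\rho$ is $\int\|\nabla\rho\|^2/\rho$.

**Lemma 1.** *Let $\alpha$ be a real random variable with Fisher information $J$. Let $\pi$ be a polynomial of degree one or two with leading coefficient $b$. Then $\mathsf h(\pi(\alpha))$ and $\mathbb E\log|\pi(\alpha)|$ are both at least $\log|b|-\log(1+J)-C$.*

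*Proof.* The density satisfies $\sup\rho\le\int|\rho'|\le\sqrt J$. Therefore $\mathsf h(\alpha)\ge-\log\sqrt J$, and $\mathbb E\log|\alpha-\zeta|\ge-\log(2e\sqrt J)$ for every $\zeta\in\mathbb C$. Factor $\pi$ and $\pi'$, and use $\mathsf h(\pi(\alpha))\ge\mathsf h(\alpha)+\mathbb E\log|\pi'(\alpha)|-\log2$. ∎

## C. Proof of Proposition 1

The hypotheses give $t^2\asymp\log(1/q)\to\infty$, $a\asymp tq$, $mq=n^{1-o(1)}$ and $m/n\to\infty$. Put
$$\delta^2=\frac{nq}{ma^2}\asymp\frac n{n_\nu}.$$
Then $n^{-o(1)}\le\delta\le C$. Also $\delta^2\ge n/m$, since $a^2\le\mathbb Ef^2\le q$. We fix a pair of groups.

**Step 1: mean-square accuracy of $\kappa$.** Write $F(x)=aU^\top x+Z(x)$, and let $V=\mathbb E_xZ(x)Z(x)^\top$ for standard Gaussian $x$. Let $f_r$ be the normalized Hermite coefficients of $f$. Since $f$ is odd and $f_1=a$,
$$V_{jj'}=\sum_{r\ge3}f_r^2\langle u_j,u_{j'}\rangle^r.$$
For $\rho=1/\log p$, Gaussian hypercontractivity gives
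$$\sum_rf_r^2\rho^r\le\|f\|_{L^{1+\rho}}^2\le q^{2/(1+\rho)}\le e^2q^2.$$
Whp all off-diagonal inner products are $O(\sqrt{\log p/n})$, so the off-diagonal entries of $V$ have magnitude at most $q^2n^{-3/2+o(1)}$. The diagonal entries are at most $q$. Summing rows and using $pq\le n$ gives $\|V\|\le2q$.

Let $\Lambda=\sup_{\|v\|\le1}\sum_{j\in J_2}|\langle v,Z(x_j)\rangle|$. By (F2) and Markov's inequality, $\Lambda\le Cm\sqrt q$ with probability at least $0.999$. Also by (F2), whp $\sum_{j\in J_2}|\langle v',x_j\rangle|\ge m\|v'\|/2$ for all $v'\in\mathbb R^n$.

The projection onto the row space of $U$ has objective value at most $\Lambda$. So every unit $v\in\ker\Pi$ satisfies $am\|Uv\|/2\le2\Lambda$, and hence $\|U(I-\Pi)\|^2\le Cq/a^2$. The usual covariance bound gives $\|\frac nmUU^\top-I\|\le C\sqrt{n/m}$ whp. Together these yield
$$\big\|\tfrac nmU\Pi U^\top-I\big\|\le C\delta.$$

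Now expand $\frac n{ma^2}F(x)^\top\Pi F(x')-\langle x,x'\rangle$ for independent Gaussian $x,x'$. The bilinear term has $L^2$ norm at most $C\delta\sqrt n$. Each term with one factor $Z$ has norm at most $\frac n{ma}\sqrt{2qm}=\delta\sqrt{2n}$. The term with two has norm at most $2\delta^2\sqrt n$. Clipping is a contraction, so
$$\Delta(x,x'):=\kappa(x,x')-\operatorname{clip}\langle x,x'\rangle\quad\text{satisfies}\quad\|\Delta\|_{L^2}\le C\delta\sqrt n.\tag{3}$$

**Step 2: smoothing.** Let $\phi$ be a fixed function with $\mathbb E\phi(x)^2\le1$ and $|\phi|\le n^{1/5}$. Let $u$ be uniform on the sphere and independent of $(x_j)_{j\in J_3}$. We claim that, with probability at least $1-p^{-4}$,
$$\Big|\frac1{ma}\sum_{j\in J_3}f(\langle u,x_j\rangle)\phi(x_j)\Big|\le C\sqrt{\frac{\log p}n}.\tag{4}$$

Put $\chi(s)=\min\{1,t(|s|-t)_+\}$, so that $f^2\le\chi$ and $|f'|\le t\chi$. Define
$$H(u)=\mathbb E_xf(\langle u,x\rangle)\phi(x),\qquad D(u)=\mathbb E_x\chi(\langle u,x\rangle)\phi(x)^2.$$
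For typical $x$, writing $u$ as a normalized Gaussian and using (2) gives $\mathbb E_u\chi(\langle u,x\rangle)\le2q$. Hence $\mathbb ED\le3q$.

For unit $e\perp u$, the variable $\langle e,x\rangle$ is independent of $\langle u,x\rangle$. The spherical gradients therefore satisfy
$$\|\nabla D\|\le tqn^{2/5},\qquad\|\nabla H\|\le t\sqrt{qD},$$
the second by Cauchy–Schwarz. Also $\mathbb EH=0$, since $f$ is odd. Apply (F3) with $r=5\log p$, first to $D$ and then to $H$. With probability at least $1-2p^{-5}$, we get $D\le Cq$ and $|H|\le Ca\sqrt{\log p/n}$.

Given such a $u$, the normalized sum in (4) has mean $H/a$ and variance at most $D/(ma^2)\le C/n$. Its summands are bounded by $n^{-4/5+o(1)}$. Bernstein's inequality proves (4).

**Step 3: conclusion.** Whp no $\langle x_j,x_l\rangle$ with $j\neq l$ is clipped. Then $\kappa(x_j,x_l)=\langle x_j,x_l\rangle+\Delta(x_j,x_l)$. In the sums below, $l$ ranges over the second group.

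For the first part, let $v=\sum_{l\ne i}\theta_lx_l$. Whp, for all $i$,
$$\Big|\frac1{ma}\sum_{j\in J_3}f(\langle u_i,x_j\rangle)\langle x_j,v\rangle-\langle u_i,v\rangle\Big|\le C\delta\|\theta\|\sqrt{\log p}.\tag{5}$$
Indeed, whp $\sum_jf(\langle u_i,x_j\rangle)^2\le2mq$. The component of $v$ orthogonal to $u_i$ then contributes a conditionally Gaussian term with variance at most $C\delta^2\|\theta\|^2$. The parallel component has size $O(\|\theta\|\sqrt{\log p})$, and Bernstein's inequality shows that it is reproduced with relative error $n^{-1/2+o(1)}$.

For the second part, let $\phi_i=\sum_{l\ne i}\theta_l\Delta(\cdot,x_l)$. This function is independent of $u_i$ and of the columns in $J_3$. We have
$$\max_i\|\phi_i\|_{L^2}^2\le2\Big\|\sum_l\theta_l\Delta(\cdot,x_l)\Big\|_{L^2}^2+2\sum_l\theta_l^2\|\Delta(\cdot,x_l)\|_{L^2}^2.$$
Since $\Delta$ is odd in its second argument, the right side has conditional mean at most $4\|\theta\|^2\|\Delta\|_{L^2}^2$. By (3), with conditional probability at least $0.999$, all the $\phi_i$ have $L^2$ norm at most $C\delta\sqrt n\|\theta\|$.

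Moreover $|\phi_i|\le2\sqrt n\,\|\theta\|_1\log p$, and $\|\theta\|_1\le n^{1/6}\|\theta\|$. So (4) applies after rescaling, and bounds this part by the right side of (5).

Multiplying by $\|x_i\|/n$ and combining the 25 pairs of groups proves the first assertion. The second follows from (4) applied to $\kappa(\cdot,x_l)/(\sqrt n\log p)$, together with concentration of the diagonal. ∎

## D. Proof of the Lower Bound in Theorem 1

If $q<1/p$, lower $\nu$ until $q=1/p$. This gives the estimator more information and changes $n_\nu$ by at most a factor of two.

Set $\mu=\lceil2/\gamma\rceil$ and $K=12\mu+13$, and rescale so that $R=K+1$. Let $\ell$ be a large integer and $c$ a small constant, both depending only on $\gamma$. Put
$$s^2=c\log p\,\max\{\sigma^2/n,\,1/n_\nu\}.$$

**Step 1: the prior.** The first $K$ coefficients equal $1$. Among the other variables, take $B=\lfloor(k-K)/\ell\rfloor$ disjoint blocks of size $\lceil\sqrt p\rceil$. Independently in each block, draw a uniform $\ell$-subset $I$ and give its members the coefficient $s\beta$. Here $\beta$ is drawn from a fixed density supported on $[1,2]$ with finite Fisher information. Then $\|\theta^*\|_1\le K+2ks\le R$.

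It suffices to prove that, in each block, any decoder finds $I$ with probability at most $1/4$. To see this, decode by thresholding $\widehat\theta$ at $s/2$. By Markov's inequality, at least $B/4$ blocks are wrong with probability at least $2/3$. In that case $\|\widehat\theta-\theta^*\|\ge s\sqrt B/4$, which is the claimed order.

Fix a block and reveal all coefficients outside it. Suppose first that $\sigma^2/n\ge1/n_\nu$. The Kullback–Leibler divergence between the laws of $(X,y)$ with and without this block's signal is at most $2c\ell\log p$, so Fano's inequality finishes the proof.

From now on, $s^2=c\log p/n_\nu$. Write
$$y=\sum_{a\le K}x_a+s\beta g+w',\qquad g=\sum_{i\in I}x_i,$$
where $w'$ collects the noise and the other blocks.

**Step 2: additional observations.** Fix a smooth $\psi_0:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $\psi(\xi)=\psi_0(t(t-|\xi|))$. For $a\le K<j$, place $j$ in a set $A_a$ with probability $1-\psi(\xi_{aj})^2$, independently given $X$.

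The set $A_a$ contains every $j>K$ whose entry $(a,j)$ survives. By (2), given typical $x_a$, it contains each $j$ with probability at most $Cq$. Let $A=\bigcup_aA_a$.

We give the decoder the data $\mathcal D$ consisting of:

- the vectors $w'$, $y$ and $(x_j)_{j>K}$;
- the sets $A_a$ and the values $(\xi_{aj})_{j\in A_a}$;
- the $2K$ numbers $N=(\|x_a\|^2,\langle x_a,y\rangle)_{a\le K}$.

Whp no off-diagonal entry among the first $K$ variables survives, and then the summary can be computed from $\mathcal D$.

Let $\mathcal D^I$ be the same data with the indices in $I$ deleted from every $A_a$. Whp $\mathcal D^I=\mathcal D$. For fixed $I$, let $\mathcal S$ be what remains of $\mathcal D^I$ after removing $X_I$, $y$ and $N$. Then $(\mathcal S,x_1,\dots,x_K)$ is independent of $(X_I,\beta)$.

**Step 3: the unobserved directions.** Let $P_a$ be the projection onto the orthogonal complement of $\{x_j:j\in A_a\setminus I\}$. Let $W$ be the intersection of the ranges of the $P_a$. We show that the $\mathcal S$-measurable event
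$$\mathcal E=\Big\{\dim W\ge3,\quad M:=\sum_aP_a\succeq I_n\Big\}$$
holds whp.

For small $c_0$, whp every $|A_a|\le n/(100K^2)$, which gives the condition on $W$. Whp no $j$ belongs to $\mu$ of the sets, since $p2^K(Cq)^\mu\to0$.

Let $L=\operatorname{span}(x_1,\dots,x_K)$ and $u_a=x_a/\|x_a\|$. Given these $K$ columns and the sets, the components of $(x_j)_{j\in A}$ in $L^\perp$ are standard Gaussian. By (F1), their matrix has squared singular values in $[n/2,2n]$ whp. In particular, for all $v$,
$$\|(I_n-P_a)v\|^2\le\frac2n\sum_{j\in A_a}\langle x_j,v\rangle^2.$$
Given the first $K$ columns and $A_a$ alone, the components of $(x_j)_{j\in A_a}$ in $L\cap u_a^\perp$ are also standard Gaussian. Their squared norms sum to at most $n/K$ whp. Finally, $\sum_au_au_a^\top\preceq2I_n$ whp.

Decompose a unit vector $v$ along $u_a$, $L^\perp$ and $L\cap u_a^\perp$. The preceding bounds give
$$\sum_a\|(I_n-P_a)v\|^2\le3(2+4\mu+2)=K-1,$$
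so $M\succeq I_n$.

In Steps 4 and 5, entropies and mutual informations $\mathsf I$ are computed given $\mathcal S$ and then integrated over $\mathcal E$.

**Step 4: the information in $y$.** Given $\mathcal S$, the columns $x_1,\dots,x_K$ are independent. Each $x_a$ lies in an affine space parallel to the range of $P_a$, with density proportional to
$$e^{-\|x\|^2/2}\prod_{j>K,\ j\notin A_a\cup I}\psi\big(\langle x,x_j\rangle/\sqrt n\big)^2.$$
By integration by parts, its Fisher information $J_a$ is the mean of the Laplacian of minus the log density. Given $X$, the index $j$ is absent from $A_a$ with probability $\psi(\xi_{aj})^2$. Furthermore,
$$\psi^2\,|(\log\psi^2)''|=2|\psi\psi''-\psi'^2|\le Ct^2\,\mathbf 1\{|\xi|\ge t-1/t\}.$$
Hence
$$\mathbb EJ_a\le n+Ct^2\sum_{j>K}\mathbb E\Big[\frac{\|x_j\|^2}n\mathbf 1\{|\xi_{aj}|\ge t-1/t\}\Big]\le Cn_\nu.$$

We now follow Stam's (1959) argument for sums. Let $\zeta_a$ be the conditional score of $x_a$. Every vector can be written as $v=\sum_aP_aM^{-1}v$. Integration by parts then shows that $\sum_ax_a$ has a density on $\mathbb R^n$, whose score is the conditional mean of $M^{-1}\sum_a\zeta_a$ given the sum. The $\zeta_a$ are independent and centered, so this density has Fisher information at most $\sum_aJ_a$.

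By de Bruijn's identity, adding an independent $N(0,\tau^2I_n)$ vector raises entropy by at most $\tau^2/2$ times the Fisher information. Given $\beta$, we have $\tau^2=s^2\beta^2\ell\le4s^2\ell$. Therefore
$$\mathsf I(g;y)\le\mathsf I(g;y\mid\beta)\le CK\ell s^2n_\nu=CKc\,\ell\log p.\tag{6}$$

**Step 5: the information in $N$.** We claim that
$$\mathsf I(g;N\mid y)=\mathsf h(N\mid y)-\mathsf h(N\mid g,y)\le CK\log p,\tag{7}$$
with $C$ independent of $\ell$ and $c$ for large $n$. Second moments give $\mathsf h(N\mid y)\le CK\log p$, so it remains to bound the last entropy from below.

Given $(\mathcal S,g)$, the point $(x_1,\dots,x_K,\beta)$ has a density on an affine space, with expected Fisher information $O(Kn_\nu)$. For $v\in W$, let $D_a(v)$ be the direction that adds $v$ to $x_a$ and subtracts it from $x_K$. Choose unit vectors $e,e',e''\in W$ as follows:

- $e$ depends only on $\mathcal S$;
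- $e'\perp y$ depends only on $(\mathcal S,y)$;
- $e''\perp\{y,x_1+x_K\}$ depends only on $(\mathcal S,y,x_1+x_K)$.

The statistics in the table form a linear transformation of $N$ with determinant $\pm1$.

| Statistic | Direction | Dependence along the line |
|---|---|---|
| $\langle\sum_ax_a,y\rangle$ | $\dot\beta=1,\ \dot x_a=-sP_aM^{-1}g$ | slope $-s\langle g,y\rangle$ |
| $\langle x_a,y\rangle$, $1\le a<K$ | $D_a(e)$ | slope $\langle e,y\rangle$ |
| $\lVert x_a\rVert^2$, $2\le a<K$ | $D_a(e')$ | monic quadratic |
| $\lVert x_1\rVert^2-\lVert x_K\rVert^2$ | $D_1(e')$ | slope $2\langle x_1+x_K,e'\rangle$ |
| $\lVert x_1\rVert^2$ | $D_1(e'')$ | monic quadratic |

Each direction preserves $y$, all earlier statistics, and the linear functions used to choose it. Apply the chain rule to $\mathsf h(N\mid g,y)$ in this order. In each term, condition further on the indicated line, which can only lower the entropy. The conditional density on that line is the normalized restriction of the joint density. Its expected Fisher information is thus at most a fixed power of $p$.

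By Lemma 1 and Jensen's inequality, each term is at least $-C\log p$, provided each slope satisfies $\mathbb E\log|\text{slope}|\ge-C\log p$. This also follows from Lemma 1:

- $\langle g,y\rangle$ is quadratic in the first coordinate of $g$, with leading coefficient $s\beta\ge s\ge1/p$.
- $\langle e,y\rangle$ has slope $1$ when $e$ is added to $x_1$.
- $\langle x_1+x_K,e'\rangle$ has slope $-1$ along $D_2(e')$.

This proves (7).

**Step 6: a Fano argument.** Let $\mathbb P_I$ be the law of $\mathcal D^I$ for fixed $I$. Let $\mathbb Q_I$ be its law when $y$ and $N$ are formed with an independent copy of $g$. Given $\mathcal S$, the divergence of $\mathbb P_I$ from $\mathbb Q_I$ is $\mathsf I(X_I;y,N)=\mathsf I(g;y,N)$.

Realize all the $\mathbb Q_I$ on one probability space, using the same independent copy. On this space $\mathcal D^I$ depends on $I$ only through $I\cap A$. So, for any outcome, a decoder $\widehat I$ is correct for at most $(p+1)^{\ell/4}$ of the sets $I$ with $|I\cap A|\le\ell/4$. For each $I$, the event $|I\cap A|>\ell/4$ has probability $O(q^{\ell/4})$. There are $\Omega(p^{\ell/2})$ sets $I$, and hence
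$$\operatorname{avg}_I\mathbb Q_I(\widehat I=I)=O(p^{-\gamma\ell/4}).$$

For any event $F$, the variational formula for divergence gives $b\,\mathbb P(F)\le\mathrm{KL}(\mathbb P\|\mathbb Q)+e^b\mathbb Q(F)$. Apply it given $\mathcal S$, with $b=\gamma\ell\log p/5$. Integrate over $\mathcal E$, average over $I$, and use (6) and (7):
$$\mathbb P(\widehat I=I)\le\frac{CK}\gamma\Big(c+\frac1\ell\Big)+o(1).$$
This is at most $1/4$ for suitable $c$ and $\ell$. ∎

## E. Proof of Theorem 2

**Rigidity facts.** For a graph $G$ on $[p]$, let $r_m(G)$ be the generic rank of the differential of its squared edge lengths, with vertices placed in $\mathbb R^m$. The graph is *$m$-independent* if $r_m(G)=|G|$. It is *$m$-rigid* if $r_m(G)$ equals the rank of the complete graph. A pair $e$ is *$m$-implied* by $G$ if $r_m(G\cup e)=r_m(G\setminus e)$.

For $m<p$, the complete graph has rank $mp-\binom{m+1}2$. When $m\sim n$, this is $(1+o(1))q_*\binom p2$. We use two known results.

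- **Coning** (Whiteley, 1983). If $G^+$ is obtained by joining a new vertex to all $v$ vertices of $G$, then $r_{m+1}(G^+)=r_m(G)+v$.
- **Global rigidity** (Jordán, 2017, building on Tanigawa, 2015). If $G$ is $(m+1)$-rigid, its edge lengths determine every generic configuration in $\mathbb R^m$ up to isometry.

Coning has the following consequence:
$$e\text{ is $m$-implied by }G\cup e'\quad\Longrightarrow\quad e\text{ is $(m-1)$-implied by }G.\tag{8}$$
Indeed, choose a vertex $v\notin e$, taking it in $e'$ if $e'\neq e$. Then $(G\cup e')\setminus e$ is contained in the cone over $(G-v)\setminus e$, and the rank formula applies.

Let $G_t=\{ij:|\xi_{ij}|>t\}$, $b=\lceil\sqrt n\rceil$ and $\eta=300\sqrt{\log p/b}$. By (2), $q(t\pm\eta)\sim q(t)$ wherever these are used below.

**Lemma 2.** *If $e$ is $(m+b)$-implied by $G_{t+\eta}$ with probability at least $p^{-10}$, then it is $m$-implied by $G_t$ with probability at least $1-p^{-10}$.*

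*Proof.* By (F4), except with probability $p^{-15}$, there is an $X'$ in the first event with $\|X'-X\|_F\le10\sqrt{\log p}$. By (F1) and a union bound, except with probability $e^{-n}$, all sets $Y$ of at most $2b$ columns satisfy $\|X_Y\|\le8\sqrt n$.

Suppose $G_{t+\eta}(X')\setminus G_t(X)$ contains $b$ edges, and let $Y$ be the set of their endpoints. Then
$$300\sqrt{n\log p}=\eta\sqrt{nb}\le\|X_Y'^\top X_Y'-X_Y^\top X_Y\|_F\le160\sqrt{n\log p}+100\log p,$$
which is impossible. So there are fewer than $b$ such edges, and $b$ applications of (8) finish the proof. ∎

**Part (a).** We begin with a counting argument in the spirit of Lew et al. (2023). The edges of a graph that are not implied form an independent set. The mean of $|G_{t+\eta}|$ exceeds the rank of the complete graph in dimension $n+b$ by at least one. So some pair is $(n+b)$-implied with probability at least $p^{-2}$.

By exchangeability this holds for every pair. Lemma 2 then shows that $G_t$ is $n$-rigid whp, so its cone is $(n+1)$-rigid.

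The summary gives all edge lengths of this cone at the configuration $(0,x_1,\dots,x_p)$, which is almost surely a translate of a generic one. By global rigidity, the summary determines $\widehat\Sigma$. The Dantzig selector depends only on $(\widehat\Sigma,z)$. For $n\ge Ck\log p$, its error is at most $C\sigma\sqrt{k\log p/n}$ whp (Candès & Tao, 2007). ∎

**Complete rows.** Suppose $q\ge1/p$, and fix a set $S$ with $|S|=O(\log p)$. Call $j\notin S$ *complete* if it is adjacent in $G_t$ to all of $S$. Given $X_S$, the vectors $(\xi_{ij})_{i\in S}$ are independent $N(0,\widehat\Sigma_{SS})$. Whp $\|\widehat\Sigma_{SS}-I\|\le n^{-1/3}$. On this event, comparison with the densities of $N(0,(1\pm n^{-1/3})I)$ and (2) give
$$\mathbb P(j\text{ is complete}\mid X_S)=(1+o(1))q^{|S|}.\tag{9}$$

**Part (b).** If $q<1/p$, lower $\nu$ until $q=1/p$ and take $k=2$. Otherwise replace $k$ by the least integer with $q^k\le p^{-1-\epsilon}$. In both cases $2\le k=O(\log p)$. Put $S=[k]$. Whp the graph $H=G_t$ has three properties:

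1. No vertex outside $S$ is complete.
2. $S$ is not a clique.
3. $H$ is $(n-k-2)$-independent.

The first two follow from (9), applied to $S$ and to $S$ minus one vertex. If the third failed with probability above $p^{-8}$, then some pair, and hence every pair, would be $(n-k-2)$-implied with probability at least $p^{-10}$. By Lemma 2, $G_{t-\eta}$ would be $(n-k-2-b)$-rigid whp. It would then have at least $(1-o(1))q_*\binom p2$ edges whp, contradicting its mean.

Let $\theta^*=R\theta$, with $\theta$ uniform on the unit ball of $\mathbb R^S$. Write $M=X^\top X$, and let $v$ be the first row of $X$. By rotation invariance, $(M,X^\top w)$ has the same law as $(M,\|w\|v)$. So on the event $G_t=H$, we may regard the summary as a function of the independent variable $\|w\|$ and of the polynomial map
$$\Phi_H(X,\theta)=\big(v,\ \operatorname{diag}M,\ (M_e)_{e\in H},\ M\theta\big).$$

Fix $H$ with the three properties. Let $H'$ be $H$ together with all pairs meeting $S$. Coning $k$ times shows that $H'$ is $(n-2)$-independent. Cone once more, placing the new vertex at the origin. This shows that, at almost every $X$, varying only the last $n-1$ rows produces arbitrary derivatives $\dot M$ on the diagonal and on $H'$.

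Prescribe $\dot M=0$ on the diagonal and on $H$. Within $S$, set $\dot M=1$ on one nonedge of $H$ and $0$ elsewhere, and put
$$\dot\theta=-M_{SS}^{-1}\dot M_{SS}\,\theta.$$
This vector is almost surely nonzero. For each $j\notin S$, choose $i\in S$ with $ij\notin H$. Set $\dot M_{ji}=-(M\dot\theta)_j/\theta_i$, and set the other entries of $\dot M_{jS}$ to zero. Then $\dot M\theta+M\dot\theta=0$. We have found a vector in the kernel of $d\Phi_H$ that moves $\theta$.

By the constant rank theorem, almost every point therefore has local coordinates in which one coordinate is an entry of $\theta$, while $\Phi_H$ depends only on the others. On a compact coordinate box, the set $\{\|\theta-h(\Phi_H)\|\le r\}$ has volume $O(r)$, uniformly over measurable $h$. Finitely many such boxes cover all but an arbitrarily small probability. Since $(X,\theta)$ has a density,
$$\sup_h\mathbb P\big(\|\theta-h(\Phi_H)\|\le r\big)\to0\quad\text{as }r\to0.$$
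There are finitely many graphs $H$. Summing over them gives a $c'>0$, independent of $\sigma$ and $R$, such that every estimator has error above $c'R$ with probability at least $2/3$. ∎

**Part (c).** Here $q\ge1/p$ and $k=O(\log p)$. By (9), a fixed $k$-set containing the support of $\theta^*$ has at least $2k$ complete vertices whp.

Minimize $\|z_J-\widehat\Sigma_{J\cdot}\theta\|$ over sets $J$ of size $2k$ and $k$-sparse vectors $\theta$ for which all entries in $J\times\operatorname{supp}\theta$ are observed. Comparing the minimizer $(\widehat J,\widehat\theta)$ with the truth gives
$$\|\widehat\Sigma_{\widehat J\cdot}(\widehat\theta-\theta^*)\|\le2\|X^\top w\|/n.$$
Since $2k\le n$, every $2k\times2k$ minor of $\widehat\Sigma$ is a nonzero polynomial in $X$, and so is almost surely nonzero. The error is thus at most $\sigma$ times a finite random variable whose law depends on neither $\theta^*$ nor $\sigma$. ∎
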